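\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dto}{\overset{\mathcal{D}}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Derivatives of the free energy in the REM]{On the normal approximation for high-order derivatives of the free energy in the REM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At high temperature, the free energy of the random energy model with $n=2^N$ states has Gaussian fluctuations. We ask how many of its derivatives in the inverse temperature $\beta$ inherit this property. For $0<\beta<\beta_*=\sqrt{(\log 2)/2}$, derivatives of order $k\sim\kappa N$ satisfy a central limit theorem, and a moderate deviation principle on scales $o(\sqrt N)$, if $\kappa<\beta_*(\beta_*-\beta)$. They have totally skewed stable limits for $\kappa$ in an explicit interval just above this threshold. At $\beta=0$, where the derivatives are the cumulants of a normal sample of size $n$, normality survives up to order $\frac12\log n\log\log n$. On the way, the linearization of the logarithm breaks down at $k=N$, and the normalization passes through infinitely many transitions. For $k\sim\alpha^{-1}\log n\log\log n$ with $0<\alpha<2$, the limit at $\beta=0$ is symmetric $\alpha$-stable.
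\end{abstract}

\maketitle

\section{Introduction}

Derrida's random energy model (REM) \cite{Der} attaches independent standard normal variables $X_\sigma$ to the configurations $\sigma\in\{-1,+1\}^N$. Its \emph{partition function} and \emph{free energy} at inverse temperature $\beta$ are
\[
Z_N(\beta)=\sum_\sigma e^{\beta\sqrt N X_\sigma},\qquad F_N(\beta)=\frac1N\log Z_N(\beta),
\]
and its \emph{Gibbs measure} gives $\sigma$ the weight $e^{\beta\sqrt NX_\sigma}/Z_N(\beta)$. We write
\[
n=2^N,\qquad L=\log n,\qquad \beta_c=\sqrt{2\log2},\qquad \beta_*=\beta_c/2 .
\]
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\He_k$ is the $k$-th monic Hermite polynomial for the weight $\phi$.

The model freezes at $\beta_c$, but its fluctuations change already at $\beta_*$. The following theorem combines the central limit theorem (CLT) of Bovier, Kurkova and L\"owe with a large deviation principle (LDP) on moderate scales due to Meiners and Reichenbachs.

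\begin{theorem}[\cite{BKL,MR}]\label{known}
Let $W_N=e^{N(\log2-\beta^2)/2}\log\big(Z_N(\beta)/\E Z_N(\beta)\big)$.
\begin{enumerate}
\item[(i)] $W_N\dto\mathcal N(0,1)$ if $0<\beta<\beta_*$, and $W_N\dto\mathcal N(0,1/2)$ if $\beta=\beta_*$.
\item[(ii)] If $0<\beta<\beta_*$, $t_N\to\infty$ and $t_N=o(\sqrt N)$, then $W_N/t_N$ satisfies the LDP with speed $t_N^2$ and rate function $x^2/2$.
\end{enumerate}
\end{theorem}

For $\beta>\beta_*$ the fluctuations of $Z_N(\beta)$ are governed by stable laws \cite{BKL,BBM}.

\begin{remark}\label{steps}
The proof in \cite{MR} has two steps. First, $\log(1+T)$ is replaced by $T$, where $T=Z_N/\E Z_N-1$ is a sum of independent terms. Second, the terms coming from the extreme energies are cut off. The narrow range of scalings in (ii) is caused by the second step alone, and the first step is harmless for all $\beta\le\beta_*$.
\end{remark}

Thermodynamic quantities such as the internal energy and the specific heat are derivatives of the free energy. This suggests another test of the normal approximation: \emph{how many times can Theorem \ref{known} be differentiated with respect to $\beta$, and which of the two steps fails first?} For $k\ge1$ put
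\[
D_{N,k}(\beta)=N^{-k/2}\,\frac{d^k}{d\beta^k}\log\frac{Z_N(\beta)}{\E Z_N(\beta)} .
\]
If $k\ge3$, this equals $N^{1-k/2}F_N^{(k)}(\beta)$, and it is the $k$-th cumulant of $X_\sigma$ under the Gibbs measure. At $\beta=0$ these derivatives give the high-temperature series of the model. They are then the empirical cumulants of $n$ independent normal variables.

For fixed $k$, the asymptotic variance $k!/n$ of these empirical cumulants goes back to Fisher \cite{Fis}. It has been used to decide how many cumulants of a data set to keep \cite{FMS}. The closest work on the REM is that of Kabluchko and Klimovsky \cite{KK} on complex $\beta$, which confirms predictions of Derrida \cite{Der2}. They locate the zeros of $Z_N$ and show that $Z_N$ is locally described by a Gaussian analytic function if $|\Re\beta|<\beta_*$, and by the extreme energies if $|\Re\beta|>\beta_*$. This picture guides our proofs. Local limit theorems of this kind control a fixed number of derivatives, and we are not aware of earlier limit theorems for $D_{N,k}$ with growing $k$.

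From now on $k=k_N\geq1$ is a sequence of integers. Our first result locates the order at which the CLT first fails for $0<\beta<\beta_*$.

\begin{theorem}[Derivatives at high temperature]\label{A}
Let $0\le\beta<\beta_*$ and $\kappa_*=\beta_*(\beta_*-\beta)$, and assume that $k/N\to\kappa$.
\begin{enumerate}
\item[(i)] Let $\kappa<\kappa_*$ and
\[
V_N^2=\frac{k!\,e^{N\beta^2}}{n}\sum_{j=0}^k\binom kj\frac{(N\beta^2)^j}{j!}.
\]
There is $c>0$ such that $\sup_x|P(D_{N,k}(\beta)\le xV_N)-\Phi(x)|\le e^{-cN}$ for large $N$. In particular, if $t_N\to\infty$ and $t_N=o(\sqrt N)$, then $D_{N,k}(\beta)/(t_NV_N)$ satisfies the LDP with speed $t_N^2$ and rate function $x^2/2$.
\item[(ii)] Let $\beta>0$ and $\kappa_*<\kappa<\kappa_*+\beta^2/4$. Define $u_N$ by $\Phi(-u_N)=1/n$ and put
\[
\alpha=\frac{2\beta_c}{\beta_c+\beta-\sqrt{(\beta_c-\beta)^2-4\kappa}}\in(1,2),\qquad
\tilde V_N=\frac1n\,e^{\beta\sqrt Nu_N-N\beta^2/2}\,\He_k(u_N-\beta\sqrt N).
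\]
Then $D_{N,k}(\beta)/\tilde V_N$ converges in distribution to the totally skewed stable law with characteristic function
$\exp\int_0^\infty(e^{i\lambda x}-1-i\lambda x)\,\alpha x^{-1-\alpha}dx$.
\end{enumerate}
\end{theorem}

Letting $\beta\downarrow0$, one might expect the CLT for empirical cumulants to end at $k=L/2$. Our main result shows that it lasts much longer. Put $A(y)=\frac2\pi\arcsin\sqrt{\min(y,1)}$.

\begin{theorem}[Derivatives at infinite temperature]\label{B}
\mbox{}
\begin{enumerate}
\item[(i)] Assume that
\[
\frac{k/L-\frac12\log L}{\sqrt{\frac12\log L}}\longrightarrow x\in[-\infty,\infty),
\]
which holds with $x=-\infty$ whenever $\limsup k/(L\log L)<1/2$. Then
\begin{equation}\label{Sigma}
\frac{D_{N,k}(0)}{\Sigma_N}\dto\mathcal N\big(0,\Phi(-x)\big),\qquad
\Sigma_N^2=k!\sum_{1\le m\le k/L+1}\frac{m!}{m^2}\,\frac{m^k}{n^m}\,A\Big(\frac{mL}{2k}\Big).
\end{equation}
\item[(ii)] Assume that $(L\log L)/k\to\alpha\in(0,2)$, and put
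\[
\Theta_N=\frac{k!}{\sqrt k}\Bigg(\sum_{1\le m\le k/L+1}\bigg[\frac1m\Big(\frac{em}{k}\Big)^{k/2}\Big(\frac{\log k}{2n}\Big)^{m/2}\bigg]^\alpha\Bigg)^{1/\alpha}.
\]
Then $D_{N,k}(0)/\Theta_N$ converges in distribution to the symmetric stable law with characteristic function $e^{-C_\alpha|\lambda|^\alpha}$, where
\[
C_\alpha=\frac{\sqrt{\pi\alpha}}{4\,(2\pi)^{\alpha/2}}\,\frac{\Gamma(1-\alpha/2)}{\Gamma(1+\alpha/2)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\mbox{}
\begin{itemize}
\item[1.] The $m$-th summand of $\Sigma_N^2$ comes from the term $T^m$ in the series for $\log(1+T)$. For $k\le L/2$ we recover the classical value $k!/n$. Beyond $L/2$ the cut-off of the energies reduces it by an arcsine factor.
\item[2.] At $k=N$ the linearization of Remark \ref{steps} breaks down. For a fixed integer $j$ and $k=N+j$,
\[
\Sigma_N^2\sim\frac{k!}{n}\Big(A\big(\tfrac12\log2\big)+2^{j-1}A(\log2)\Big),
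\]
and the second summand is due to $T^2$. In general, $T^{m+1}$ takes over from $T^m$ at $k/N=\log2/\log(1+1/m)$, that is, at $1,\ 1.70\ldots,\ 2.40\ldots$ and so on. The limit stays normal through all these transitions.
\item[3.] For $k=\lfloor\frac12L\log L\rfloor$ the limit in \eqref{Sigma} is $\mathcal N(0,1/2)$, as in Theorem \ref{known} at $\beta=\beta_*$. The reason is that a second model of REM type appears. Its states are about $\sqrt L$ weakly dependent values of $Z_N$ along an arc in the complex plane, and $m\approx k/L$ plays the role of the inverse temperature. The stable law in Theorem \ref{B} (ii) is produced by the highest peaks along this arc, whereas that in Theorem \ref{A} (ii) is produced by the extreme energies.
\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{A}}

We write $z=s+i\tau$ for complex numbers, $b=\sqrt{2L}$, and $[w^k]$ for the $k$-th Taylor coefficient at $0$. The variable $X$ is standard normal. The positive constants $c,C$ do not depend on $N$ and may change from line to line. With
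\[
T(z)=\frac1n\sum_\sigma e^{zX_\sigma-z^2/2}-1\qquad\text{and}\qquad s_0=\beta\sqrt N
\]
we have $D_{N,k}(\beta)=k!\,[w^k]\log(1+T(s_0+w))$. The idea is to linearize the logarithm on a circle through a saddle point. This leaves the sum of independent centered variables
\begin{equation}\label{f}
[w^k]T(s_0+w)=\frac1n\sum_\sigma f(X_\sigma),\qquad f(x)=\frac{r^{-k}}{2\pi}\int_{-\pi}^\pi e^{zx-z^2/2-ik\theta}\,d\theta,
\end{equation}
where $z=s_0+re^{i\theta}$ and $r>0$ is arbitrary. Note that $k!f(x)=e^{s_0x-s_0^2/2}\He_k(x-s_0)$ and
\begin{equation}\label{norm}
\|e^{zX-z^2/2}\|_p=e^{((p-1)s^2+\tau^2)/2}.
\end{equation}

\begin{lemma}\label{lin}
Let $1<p\le2$, $r>0$, $s_1=s_0+r\le b$ and $(p-1)s_1\ge r$. Assume that $\varepsilon=n^{1/p-1}e^{(p-1)s_1^2/2}\le1/4$. Then, with probability at least $1-CN^2\varepsilon^{1/4}$,
\[
\Big|\frac{D_{N,k}(\beta)}{k!}-\frac1n\sum_\sigma f(X_\sigma)\Big|\le r^{-k}\varepsilon^{3/2}.
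\]
\end{lemma}

\begin{proof}
The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum Y_j|^p\le2\sum\E|Y_j|^p$ for independent centered real variables. Together with \eqref{norm} it gives
\[
\E|T(z)|\le Cn^{1/p-1}e^{((p-1)s^2+\tau^2)/2}.
\]
For $z=s_0+re^{i\theta}$, the quantity $(p-1)s^2+\tau^2$ is concave in $\cos\theta$, with derivative $2r((p-1)s_1-r)\ge0$ at $\cos\theta=1$. It is therefore largest at $\theta=0$. Replacing $r$ by $r+1/N$ changes it by $O(1)$. Cauchy's formula on this larger circle yields $\E\sup_{|w|\le r}|T(s_0+w)|\le CN^2\varepsilon$. With the stated probability, the supremum is thus at most $\varepsilon^{3/4}\le1/2$. The claim now follows from Cauchy's estimate and $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Ad (i): Choose $r>0$ with $r(s_0+r)=k$. Then $s_1/\sqrt N\to\frac12(\beta+\sqrt{\beta^2+4\kappa})$, and this limit is less than $\beta_*$ because $\kappa<\kappa_*$. Since $\E\, e^{zX-z^2/2}e^{z'X-z'^2/2}=e^{zz'}$, we have
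\[
\E f(X)^2=e^{s_0^2}\sum_{j=0}^k\frac{s_0^{2j}}{j!^2\,(k-j)!}=\frac{nV_N^2}{k!^2}.
\]
After multiplication by $r^{2k}e^{-s_1^2}$, the $j$-th term equals $P(\Pi_1=j)^2P(\Pi_2=k-j)$, where $\Pi_1,\Pi_2$ are Poisson variables with means $s_0r$ and $r^2\ge c/N$. Take $j=\lfloor s_0r\rfloor$, so that $k-j=\lceil r^2\rceil$. Stirling's formula gives
\[
\|f(X)\|_2\ge cN^{-2}r^{-k}e^{s_1^2/2}.
\]
On the other hand, \eqref{f} and \eqref{norm} give $\|f(X)\|_p\le r^{-k}e^{(p-1)s_1^2/2}$ for $p\ge2$. Fix $p\in(2,3]$ with $\lim ps_1^2/L<1$. The Lyapunov ratio then satisfies
\[
n^{1-p/2}\,\frac{\|f(X)\|_p^p}{\|f(X)\|_2^p}\le CN^6e^{-(p-2)(L-ps_1^2)/2}\le e^{-cN}.
\]
The Berry--Esseen theorem for $p$ moments \cite{Pet} proves the asserted bound for the linear term \eqref{f}. Now apply Lemma \ref{lin} with exponent $2$. Here $\varepsilon=e^{(s_1^2-L)/2}\le e^{-cN}$ and $V_N/k!\ge cN^{-2}r^{-k}\varepsilon$. So the linearization error is at most $e^{-cN}V_N$ outside an event of probability $e^{-cN}$, which proves the bound for $D_{N,k}(\beta)$. If $t_N=o(\sqrt N)$, it follows that $P(\pm D_{N,k}(\beta)>xt_NV_N)\sim\Phi(-xt_N)$ for each $x>0$. This implies the LDP.

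\smallskip
Ad (ii): Write $u=u_N$, so that $n\phi(u)\sim u\sim b$. Let $r$ be the smaller root of $r(u-s_0-r)=k$. It exists for large $N$ because $\kappa_*+\beta^2/4=(\beta_c-\beta)^2/4$. Then $s_1/u\to1/\alpha$. Moreover, there is $\delta>0$ such that each of $r$, $2s_1-u$ and $u-s_0-2r$ is at least $2\delta\sqrt N$. Put $x_0=u-\delta\sqrt N$.

The modulus of the integrand in \eqref{f} is at most
\[
\exp\big(s_1x-s_1^2/2-r(x-s_0-2r)(1-\cos\theta)\big).
\]
For $x=u$ the exponent in \eqref{f} is stationary at $\theta=0$, with second derivative $-r(u-s_0-2r)$ and third derivative $O(N)$. Laplace's method therefore gives
\begin{equation}\label{laplace}
f(u)\sim\frac{r^{-k}e^{s_1u-s_1^2/2}}{\sqrt{2\pi r(u-s_0-2r)}},\qquad
\frac{f(u+y/u)}{f(u)}\to e^{y/\alpha},\qquad
\frac{|f(x)|}{f(u)}\le Ce^{s_1(x-u)}
\end{equation}
for fixed $y\in\mathbb R$ and all $x\ge x_0$.

For smaller $x$ we use $f(x)^2\phi(x)\le r^{-2k}e^{Q(x)}$, where $Q(x)=\max_\theta(2sx-s^2+\tau^2)-x^2/2$. The maximum is attained when $\cos\theta$ is the point of $[-1,1]$ closest to $(x-s_0)/(2r)$, and $Q'(x)=2s-x$ at that point. Hence $Q'(x)\ge s_0$ for $x\le s_0+2r$, and $Q'(x)\ge2s_1-u$ for $s_0+2r\le x\le u$. Thus $Q'\ge c\sqrt N$ on $(-\infty,u]$, and \eqref{laplace} yields
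\begin{equation}\label{lowpart}
n\,\E[f(X)^2;X\le x_0]\le nr^{-2k}e^{Q(u)-cN}=o(f(u)^2).
\end{equation}

Let $Y=f(X)/f(u)$, which is centered, and substitute $X=u+y/u$. The density $n\phi(u+y/u)/u$ converges to $e^{-y}$ and is at most $Ce^{-y}$. Since $1/2<\lim s_1/u<1$, \eqref{laplace}, \eqref{lowpart} and dominated convergence show that
\[
n(\E e^{i\lambda Y}-1)=n\,\E[e^{i\lambda Y}-1-i\lambda Y]\to\int_{\mathbb R}\big(e^{i\lambda e^{y/\alpha}}-1-i\lambda e^{y/\alpha}\big)e^{-y}\,dy .
\]
As $\tilde V_N=k!f(u)/n$, this is the claim for the linear term. Finally, apply Lemma \ref{lin} with $p=u/s_1$, for which $(p-1)s_1=u-s_1\ge r$. Both $\varepsilon$ and $r^kf(u)/n$ equal $\exp(-(u-s_1)^2/2+O(\log N))$. So the linearization error is $o(\tilde V_N)$ in probability.
\end{proof}

\section{Proof of Theorem \ref{B}}

Throughout this section $L/3\le k=O(L\log L)$; smaller $k$ will be covered by Theorem \ref{A}. We put $K=\log^2L$ and write w.h.p.\ for ``with probability tending to one''. Since $T(0)=0$, we have the exact expansion
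\begin{equation}\label{exp}
\frac{D_{N,k}(0)}{k!}=\sum_{m=1}^k\frac{(-1)^{m-1}}{m}\,[z^k]T^m .
\end{equation}
Lemma \ref{select} shows that at most two of these terms matter. Each is evaluated on its own circle, of radius $r_m=\sqrt{k/m}$. Lemma \ref{reduce} replaces it by the integral of the $m$-th power of a stationary Gaussian process over an arc of that circle. Lemmas \ref{normal} and \ref{stable} find the limit laws of such integrals. Define
\[
\Lambda_m=n^{-m/2}\Big(\frac{em}{k}\Big)^{k/2},\qquad\Lambda_*=\max_{m\ge1}\Lambda_m,\qquad
\M=\{m\ge1:\Lambda_m\ge\Lambda_*e^{-\log^3L}\}.
\]

\begin{lemma}\label{select}
Let $\mu=\lfloor k/L\rfloor$. For large $N$ we have $\M\subset\{\mu,\mu+1\}$. If $k\ge L$, then $0.7L\le r_m^2\le1.5L$ for $m\in\M$. Moreover, w.h.p.,
\[
\sum_{m\notin\M}|[z^k]T^m|\le\sum_{m\notin\M}L^m\Lambda_m\le\Lambda_*e^{-\frac12\log^3L}.
\]
\end{lemma}

\begin{proof}
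The increments $2\log(\Lambda_{m+1}/\Lambda_m)=k\log(1+1/m)-L$ decrease in $m$. They are at least $L/(2\mu)$ for $m\le\mu-1$ and at most $-L/(4(\mu+1))$ for $m\ge\mu+1$. Since $\mu=O(\log L)$, this proves $\M\subset\{\mu,\mu+1\}$. It also proves the last inequality, because $L^m=e^{O(K)}$ for $m\le\mu+2$ and $L^m\Lambda_m$ decreases geometrically afterwards.

If $m\in\M$, then $k\log(1+1/m)\le L+o(L)$, and hence $k/m\le(1+o(1))L/\log2$. If in addition $m\ge2$, then $k\log(m/(m-1))\ge L-o(L)$, and hence $k/m\ge(1-o(1))L/(2\log2)$. This gives the bounds on $r_m$.

Finally, let $h_j=\He_j/\sqrt{j!}$ and $\xi_j=n^{-1/2}\sum_\sigma h_j(X_\sigma)$. Then $\E\xi_j^2=1$ and
\begin{equation}\label{series}
T(z)=n^{-1/2}\sum_{j\ge1}\xi_j\frac{z^j}{\sqrt{j!}} .
\end{equation}
Only the terms with $j\le k$ enter $[z^k]T^m$. W.h.p.\ $\sum_{j\le k}\xi_j^2\le L^2$, and then the sum of these terms has modulus at most $Ln^{-1/2}e^{|z|^2/2}$ for all $z$. Cauchy's estimate on $|z|=r_m$ gives $|[z^k]T^m|\le L^m\Lambda_m$ for all $m$.
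\end{proof}

Let $k\ge L$, $m\in\M$ and $r=r_m$. With independent standard complex normal variables $\zeta_j$ (so that $\E|\zeta_j|^2=1$), put
\begin{equation}\label{gaf}
g(z)=e^{-|z|^2/2}\sum_{j\ge0}\zeta_j\frac{z^j}{\sqrt{j!}},\qquad\eta(t)=g(re^{it/r})\,e^{-irt},\qquad J=\int_I\eta(t)^m\,dt,
\end{equation}
where $I=\{0<t<\pi r:|r\cos(t/r)|\le b/2-2K\}$. The interval $I$ has length
\begin{equation}\label{ell}
\ell\sim\pi rA\Big(\frac{mL}{2k}\Big)\asymp\sqrt L,
\end{equation}
and $\tau^2\ge L/5$ on the corresponding arc.

\begin{lemma}\label{reduce}
Let $k\ge L$. On a suitable probability space there are independent variables $J_m$, $m\in\M$, distributed as in \eqref{gaf}, such that w.h.p.
\[
\Big|\frac{\pi r_m}{\Lambda_m}\,[z^k]T^m-\Re J_m\Big|\le CK(\log L)^{m/3}\qquad(m\in\M).
\]
\end{lemma}

\begin{proof}
Let $\psi_z(x)=e^{zx-z^2/2-|z|^2/2}$, so that $|\psi_z(x)|=e^{sx-s^2}\le e^{x^2/4}$. Put
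\[
g_N(z)=\sqrt n\,e^{-|z|^2/2}T(z)=n^{-1/2}\sum_\sigma\big(\psi_z(X_\sigma)-\E\psi_z(X)\big).
\]
Cauchy's formula, $k=mr^2$ and $g_N(\bar z)=\overline{g_N(z)}$ give
\begin{equation}\label{cauchy}
\frac{\pi r}{\Lambda_m}\,[z^k]T^m=\Re\int_0^{\pi r}\big(g_N(re^{it/r})e^{-irt}\big)^m\,dt .
\end{equation}
By \eqref{series} and the Cauchy--Schwarz inequality,
\[
\E\sup_{|z|=r}|g_N(z)|\le\sum_j\big(e^{-r^2}r^{2j}/j!\big)^{1/2}\le CL,
\]
and the same holds for $g$. So both suprema are w.h.p.\ at most $L^2$. Since $mL^{2m}=e^{O(K)}$, changing the field by $O(e^{-K^2})$ in $L^1(dt)$ changes \eqref{cauchy} by $o(1)$. We treat three parts of the half circle separately.

\smallskip
\emph{The part $|s|\ge b/2+2K$.} Define $\hat g$ like $g_N$, with $\psi_z\one_{[-b,b]}$ in place of $\psi_z$. W.h.p.\ $\max|X_\sigma|\le b$, and then for $|s|\le b$
\begin{equation}\label{trunc}
|g_N(z)-\hat g(z)|\le2\sqrt n\,e^{-s^2/2}\Phi(|s|-b)\le2e^{-(|s|-b/2)^2}.
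\end{equation}
This applies on the whole circle, as $r<b$. Also, $|\psi_z(x)|^2\phi(x)=\phi(x-2s)$ gives $\E|\hat g(z)|^2\le\Phi(b-2|s|)$. By Markov's inequality, the integral of $|g_N|$ over this part is w.h.p.\ at most $e^{-K^2}$. Its contribution to \eqref{cauchy} is therefore $o(1)$.

\smallskip
\emph{The part $||s|-b/2|<2K$.} This part has length $O(K)$ because $r^2\ge0.7L$. For every $z\in\mathbb C$, the summands of $\hat g(z)$ are bounded by $2$ and their variances add up to at most $1$. Rosenthal's inequality \cite{Pet} gives $\E|\hat g(z)|^8\le C$. The function $w\mapsto\hat g(w)e^{|w|^2/2-\bar z(w-z)}$ is entire, so by subharmonicity
\[
|\hat g(z)|^8\le C\int_{|w-z|\le1}|\hat g(w)|^8\,d^2w .
\]
Hence the supremum of $|\hat g|^8$ over this part has expectation $O(K)$. By \eqref{trunc}, w.h.p.\ $|g_N|\le(\log L)^{1/3}$ on this part, and its contribution is at most $CK(\log L)^{m/3}$.

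\smallskip
\emph{The part $|s|\le b/2-2K$.} Let $U_n$ be the empirical process of the uniform variables $\Phi(X_\sigma)$, so that $g_N(z)=\int\psi_z(x)\,dU_n(\Phi(x))$. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, it can be coupled with a Brownian bridge $B$ so that $\sup|U_n-B|\le CL/\sqrt n$ w.h.p. On this event, integration by parts gives
\[
\Big|\int_{|x|\le b-K}\psi_z\,d(U_n-B)(\Phi(x))\Big|\le CL^2n^{-1/2}e^{(b-K)^2/4}\le e^{-\sqrt L}.
\]
The integrals over $|x|>b-K$ against $U_n$ and against $B$ are centered, with variance at most $2\Phi(-3K)$. Furthermore, for a real white noise $\W$ on $\mathbb R$,
\[
\int\psi_z\,dB(\Phi)=\W(u_z)-e^{-|z|^2/2}\,\W(\sqrt\phi),\qquad
u_z(x)=\psi_z(x)\sqrt{\phi(x)}=\frac{e^{-(x-2s)^2/4+i\tau(x-s)}}{(2\pi)^{1/4}},
\]
and the term with $\W(\sqrt\phi)$ is exponentially small in $L$.

Next we pass to complex coefficients. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the positive frequencies, and let $\W'$ be an independent copy of $\W$. Put $g(z)=\W(\Pi u_z)+\W'((1-\Pi)u_z)$. The product of two functions with frequencies in the same half line has integral zero. Hence
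\[
\E\, g(z)g(w)=0,\qquad\E\, g(z)\overline{g(w)}=\int u_z\overline{u_w}=e^{z\bar w-|z|^2/2-|w|^2/2},
\]
so $g$ is of the form \eqref{gaf}. The squared modulus of the Fourier transform of $u_z$ is the density of $\mathcal N(\tau,1/4)$. Therefore $\E|g(z)-\W(u_z)|^2=2\Phi(-2\tau)\le e^{-cL}$ on our arc.

If $\M$ has one element, set $g_m=g$. Otherwise let $j_0=(r_\mu^2+r_{\mu+1}^2)/2$. Obtain $g_\mu$ from $g$ by resampling the $\zeta_j$ with $j<j_0$, and obtain $g_{\mu+1}$ by resampling those with $j\ge j_0$. The two fields are independent. The weights $e^{-r^2}r^{2j}/j!$ are Poisson probabilities and $|j_0-r_m^2|\ge cL/\log L$, so $\E|g_m(z)-g(z)|^2\le e^{-cL/K}$ for $|z|=r_m$.

Collecting these estimates, the integral of $|g_N-g_m|$ over the arc is w.h.p.\ at most $e^{-K^2}$. So this part contributes $\Re J_m+o(1)$, where $J_m$ is built from $g_m$.
\end{proof}

We now collect some properties of $\eta$. It is a stationary, circularly symmetric Gaussian process with covariance
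\[
\rho(v)=\E\,\eta(t+v)\overline{\eta(t)}=\exp\big(r^2(e^{iv/r}-1)-irv\big)=\exp\big(-v^2/2+O(|v|^3/r)\big).
\]
For $|v|\le\pi r$ we have $|\rho(v)|\le e^{-v^2/5}$, $1-|\rho(v)|^2\le v^2$ and $|\rho'(v)|\le|v\rho(v)|$. The variables $\eta(t)$ and $\eta'(t)$ are independent and standard complex normal. The variance of each derivative of $\eta$ is bounded in $N$.

Say that $F:\mathbb C\to\mathbb C$ has \emph{degree $m$} if $F(e^{i\theta}u)=e^{im\theta}F(u)$, and put $\|F\|^2=\E|F(\eta(t))|^2$. The complex Hermite expansion of such a function contains only polynomials of bidegree $(m+j,j)$, $j\ge0$ (see \cite{Jan}). For $F,G$ of degree $m$ it follows that
\begin{equation}\label{geb}
\big|\E F(\eta(t))\overline{G(\eta(t+v))}\big|\le|\rho(v)|^m\|F\|\|G\|,\qquad
\E\Big|\int_IF(\eta)\,dt\Big|^2\le\frac{C\ell}{\sqrt m}\|F\|^2 .
\end{equation}
We also need that, for $y\ge1$,
\begin{equation}\label{sup}
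P\big(\sup\nolimits_I|\eta|^2\ge y\big)\le(1+2\ell\sqrt y)\,e^{1-y}.
\end{equation}
Indeed, on this event either $|\eta|^2\ge y-1$ at the left endpoint of $I$, or $\int_I2|\eta||\eta'|\one_{\{y-1\le|\eta|^2\le y\}}dt\ge1$. Markov's inequality gives \eqref{sup}.

For fixed $m$, the next lemma is a CLT of the type of Breuer and Major \cite{BM}; see also \cite{ST}. The point here is that $m$ may grow.

\begin{lemma}\label{normal}
Let $h=\log\ell$ and $\nu_m^2=\frac12m!\,\ell\sqrt{2\pi/m}$. If $(m-h)/\sqrt h\to x\in[-\infty,\infty)$, then $\Re J/\nu_m\dto\mathcal N(0,\Phi(-x))$.
\end{lemma}

\begin{proof}
Put $\Delta=h^{1/4}$. Let $\chi$ equal $1$ on $[0,h-\Delta-1]$, equal $0$ on $[h-\Delta,\infty)$, and be linear in between. Decompose $u^m=F+F^0+F^+$, where
\[
F(u)=u^m\chi(|u|^2),\qquad F^+(u)=u^m\one_{\{|u|^2>h+\Delta\}} .
\]
Under the weight $|\eta(t)|^{2m}/m!$, the variable $|\eta(t)|^2$ has the Gamma distribution with shape $m+1$. Chebyshev's inequality (if $x=-\infty$) or the CLT (if $x$ is finite) gives
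\[
\|F^0\|^2=o(m!),\qquad\E|\eta(t)|^{2m}\chi(|\eta(t)|^2)\sim\Phi(-x)\,m! .
\]
By \eqref{geb}, $\int_IF^0(\eta)$ is $o(\nu_m)$ in $L^2$. By \eqref{sup}, $\int_IF^+(\eta)=0$ w.h.p. It remains to study $S=\int_IF(\eta)$.

\smallskip
\emph{The variance.} We have $\E[\eta(t+v)^m\mid\eta(t)]=\rho(v)^m\eta(t)^m$. The substitution $v=w/\sqrt m$ shows that $\int_I\int_I\rho(t-t')^m\,dt\,dt'\sim\ell\sqrt{2\pi/m}$. Hence $\E S\bar J\sim2\Phi(-x)\nu_m^2$.

To conclude that $\E|S|^2$ has the same asymptotics, we must show that the covariance of $S$ and $\int_IF^+(\eta)$ is $o(\nu_m^2)$. If $x=-\infty$, this follows from \eqref{geb}, because $\|F^+\|^2=o(m!)$. Let $x$ be finite, so that $m\sim h$. By \eqref{geb}, the lags $|v|>R/\sqrt m$ contribute at most $Ce^{-R^2/5}\nu_m^2$. For $|v|\le R/\sqrt m$, the Cauchy--Schwarz inequality gives
\[
\big|\E F(\eta(t))\overline{F^+(\eta(t+v))}\big|\le m!\,\sup_{|u|^2\le h-\Delta}P\big(|\eta(t+v)|^2>h+\Delta\,\big|\,\eta(t)=u\big)^{1/2}.
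\]
Given $\eta(t)=u$, we have $|\eta(t+v)|\le|u|+|v||\zeta|$ with $\zeta$ standard complex normal. The conditional probability is thus at most $P(|\zeta|\ge c\Delta/R)\to0$. Letting $R\to\infty$ proves the claim. Since the law of $S$ is rotation invariant, $\E(\Re S)^2\sim\Phi(-x)\nu_m^2$.

\smallskip
\emph{Normality.} Realize $g(z)$ as the integral of $u_z$ against a complex white noise. Define $\tilde\eta$ like $\eta$, with $u_z$ restricted to $[2s-K,2s+K]$. Then $\E|\eta(t)-\tilde\eta(t)|^2\le2e^{-K^2/2}$, while $F$ has Lipschitz constant $e^{O(K)}$. Hence $S-\int_IF(\tilde\eta)\to0$ in $L^2$.

Since $|ds/dt|=\tau/r\ge c$ on $I$, the process $\tilde\eta$ has range of dependence $O(K)$ there. Cut $I$ into $\lceil\ell\rceil$ equal pieces. The integrals of $\Re F(\tilde\eta)$ over these pieces are centered, by circular symmetry. By a theorem of Chen and Shao \cite{CS}, a sum of centered $d$-dependent variables $Y_j$ with total variance one is within $Cd^2\sum\E|Y_j|^3$ of $\mathcal N(0,1)$ in Kolmogorov distance. Here
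\[
\sup|F|^2\le(h-\Delta)^m\le m!\,e^{h-\Delta}=m!\,\ell\,e^{-\Delta},
\]
so the distance is at most
\[
CK^2\,\frac{\ell\,m!\,\sup|F|}{\nu_m^3}\le CK^2m^{3/4}e^{-\Delta/2}.
\]
This tends to zero, because $K=O(h^2)$ and $m=O(h)$.
\end{proof}

For larger $m$, finitely many peaks of $|\eta|$ carry most of $J$. We describe them by conditioning on a high value, as in the Slepian models of \cite{LLR}. The limit law is then identified through a differential equation for the characteristic function, an idea due to Tikhomirov \cite{Tik}.

\begin{lemma}\label{stable}
Let $(L\log L)/k\to\alpha\in(0,2)$, $H=\frac12\log k$ and $a_m=H^{m/2}/\sqrt m$. Then
\[
\E\exp\Big(\frac{i\lambda\Re J}{\pi a_m}\Big)\to e^{-C_\alpha|\lambda|^\alpha}.
\]
\end{lemma}

\begin{proof}
As $m=k/L+O(1)$ and $r\sqrt m=\sqrt k$, \eqref{ell} gives
\begin{equation}\label{scales}
m/H\to2/\alpha>1,\qquad\ell\sqrt m\,e^{-H}\to\pi/2 .
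\end{equation}

\emph{Truncation.} Fix $R\ge1$. Let $\chi$ equal $1$ on $[-R,R]$, vanish outside $(-R-1,R+1)$, and be linear in between. Put
\[
F(u)=\frac{u^m}{a_m}\,\chi(|u|^2-H),\qquad S(\eta)=\Re\int_IF(\eta)\,dt .
\]
The function $F$ has Lipschitz constant $O(m)$. By \eqref{sup} and \eqref{scales}, values $|\eta|^2>H+R$ occur on $I$ with probability at most $Ce^{-R}$ for large $N$. By \eqref{geb}, the part of $J/a_m-\int_IF(\eta)$ coming from values $|\eta|^2<H-R$ has second moment at most
\[
\frac{C\ell}{a_m^2\sqrt m}\int_0^{H-R}y^me^{-y}\,dy\le C\ell\sqrt m\,e^{-H}\int_R^\infty e^{-(m/H-1)y}\,dy\le Ce^{-cR}.
\]
Here $c$ and $C$ do not depend on $R$. It therefore suffices to find the limit of $\varphi_N(\lambda)=\E e^{i\lambda S(\eta)}$ and then to let $R\to\infty$.

\smallskip
\emph{The shape of a peak.} Let $t\in I$ be at distance at least $1$ from the endpoints. Condition on
\[
\eta(t)=u=\sqrt{H+y}\,e^{i\theta},\qquad\eta'(t)=\zeta e^{i\theta},
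\]
with fixed $y\in[-R-1,R+1]$ and $\zeta\in\mathbb C$. By Gaussian regression, the conditioned process can be written as
\[
\eta^*(t+v)=\eta^0(t+v)+\rho(v)\big(u-\eta^0(t)\big)-\rho'(v)\big(\zeta e^{i\theta}-(\eta^0)'(t)\big),
\]
where $\eta^0$ is an unconditioned copy of $\eta$. Put $\gamma=\sqrt{2/\alpha}$, $q(w)=-w^2/2+\gamma\zeta w$ and
\[
Q(y,\zeta)=\int_{\mathbb R}e^{y/\alpha+q(w)}\,\chi\big(y+\alpha\Re q(w)\big)\,dw .
\]
We claim that, uniformly in $t$ and $\theta$,
\begin{equation}\label{palm}
S(\eta^*)-S(\eta^0)-\Re\big(e^{im\theta}Q(y,\zeta)\big)\to0\quad\text{in probability.}
\end{equation}

Let $\Xi$ be the supremum of the moduli of $\eta^0$ and its first two derivatives over $[t-K,t+K]$. Sobolev's inequality on unit intervals gives $\E\Xi^8\le CK$, so $\Xi/\sqrt H\to0$ in probability. In particular, w.h.p.\ $F(\eta^0(t+v))=0$ for $|v|\le K$.

The range $|v|>K$ contributes $o(1)$ to $S(\eta^*)-S(\eta^0)$ w.h.p., by the Lipschitz bound on $F$ and the decay of $\rho$ and $\rho'$. For $1\le|v|\le K$ we have $|\eta^*(t+v)|\le e^{-1/5}|u|+C(\Xi+|\zeta|)$, so w.h.p.\ $F(\eta^*)$ vanishes there. For $|v|\le1$, Taylor's formula gives
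\[
\frac{\eta^*(t+v)}{u}=\rho(v)+\frac{\zeta v}{|u|}+O\Big(\frac{\Xi+|\zeta|}{\sqrt H}\,v^2\Big).
\]
W.h.p.\ the modulus of this expression is at most $1-v^2/7+|\zeta v|/|u|$ for all $|v|\le1$. It must be at least $1-O(1/H)$ for $F(\eta^*(t+v))$ to be nonzero. Hence only $v=w/\sqrt m$ with bounded $w$ contributes. Uniformly in such $w$, in probability,
\[
m\log\frac{\eta^*(t+v)}{u}\to q(w),\qquad|\eta^*(t+v)|^2-H\to y+\alpha\Re q(w).
\]
Together with $|u|^m/(a_m\sqrt m)\to e^{y/\alpha}$, this proves \eqref{palm}.

\smallskip
\emph{The differential equation.} We have
\[
\varphi_N'(\lambda)=i\int_I\E\big[\Re F(\eta(t))\,e^{i\lambda S(\eta)}\big]\,dt,\qquad
\Re F(u)=\sqrt m\,\Big(1+\frac yH\Big)^{m/2}\chi(y)\cos(m\theta).
\]
The variables $y,\theta,\zeta$ are independent of each other and of $\eta^0$. Here $y$ has density $e^{-H-y}$, $m\theta$ is uniform modulo $2\pi$, and $\zeta$ is standard complex normal. By \eqref{scales}, \eqref{palm} and bounded convergence, $\varphi_N'+\Psi_R'\varphi_N\to0$ pointwise and boundedly, where $\Psi_R(0)=0$ and
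\begin{equation}\label{ode}
-\Psi_R'(\lambda)=\frac{i\pi}2\int_{\mathbb R}e^{-y}e^{y/\alpha}\chi(y)\,\E\big[\cos\theta\,e^{i\lambda\Re(e^{i\theta}Q(y,\zeta))}\big]\,dy .
\end{equation}
Consequently $\varphi_N\to e^{-\Psi_R}$.

\smallskip
\emph{Evaluation.} Write $\zeta=\zeta_1+i\zeta_2$. We pass to the height $p=y+\zeta_1^2$ and the position $w_0=\gamma\zeta_1$ of the peak. Put
\[
G(w)=e^{p/\alpha-w^2/2+i\gamma\zeta_2w}\,\chi(p-\alpha w^2/2),\qquad Y_R=\int_{\mathbb R}G(w)\,dw .
\]
The number $Y_R$ is real and depends only on $p$ and $\zeta_2$. With $\theta'=\theta+\gamma\zeta_2w_0$, which is again uniform, we have
\begin{gather*}
\Re(e^{i\theta}Q)=Y_R\cos\theta',\qquad e^{y/\alpha}\chi(y)\cos\theta=\Re\big(e^{i\theta'}G(-w_0)\big),\\
e^{-y}\,dy\;\pi^{-1/2}e^{-\zeta_1^2}\,d\zeta_1=(\gamma\sqrt\pi)^{-1}e^{-p}\,dp\,dw_0 .
\end{gather*}
Integrating \eqref{ode} first over $w_0$ and then over $\lambda$ yields
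\[
\Psi_R(\lambda)=\sqrt{\frac{\pi\alpha}8}\int_{\mathbb R}e^{-p}\,\E\big[1-\cos(\lambda Y_R\cos\theta')\big]\,dp .
\]
Now $|Y_R|\le\sqrt{2\pi}\,e^{p/\alpha}$, and $Y_R\to\sqrt{2\pi}\,e^{(p-\zeta_2^2)/\alpha}$ as $R\to\infty$. Dominated convergence applies because $\alpha<2$. We have $\E e^{-\zeta_2^2}=2^{-1/2}$ and, for real $d$, the standard Bessel integral
\[
\int_{\mathbb R}e^{-p}\,\E\big[1-\cos(de^{p/\alpha}\cos\theta')\big]\,dp=\Big|\frac d2\Big|^\alpha\frac{\Gamma(1-\alpha/2)}{\Gamma(1+\alpha/2)} .
\]
Hence $\Psi_R(\lambda)\to C_\alpha|\pi\lambda|^\alpha$ as $R\to\infty$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Passing to subsequences, we may assume that one of the following three cases holds for all $N$.

If $k<L/3$, then $\Sigma_N^2=k!/n$, and the claim follows from Theorem \ref{A} (i) with $\beta=0$.

In the other two cases, Stirling's formula shows that $\Sigma_N$, respectively $\Theta_N$, is at least $k!\Lambda_*/L$. By Lemma \ref{select}, the indices $m\notin\M$ may then be dropped from \eqref{exp} and from the sums defining $\Sigma_N$ and $\Theta_N$.

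Let $L/3\le k<L$. Then $\M=\{1\}$, $\Sigma_N^2=A(L/2k)\,k!/n$ and $k![z^k]T=\sqrt{k!/n}\;\xi_k$. Put $b_1^2=2L-\frac12\log L$. W.h.p.\ $\max|X_\sigma|\le b_1$, so we may replace $h_k$ by $h_k\one_{[-b_1,b_1]}$ in the definition of $\xi_k$. Cram\'er's inequality $|h_j(x)|\le Ce^{x^2/4}$ \cite[22.14.17]{AS} shows that the summands are then $O(L^{-1/8})$. Since $\int_{b_1}^\infty h_k\phi=k^{-1/2}h_{k-1}(b_1)\phi(b_1)$, it also shows that the mean of the sum is $O(L^{1/8}k^{-1/2})=o(1)$. By the recurrence $xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$, the moments of $x/(2\sqrt k)$ under the density $h_k^2\phi$ converge to those of the arcsine law on $[-1,1]$. Therefore
\[
\int_{-b_1}^{b_1}h_k^2\phi=A(L/2k)+o(1),
\]
and Lindeberg's theorem proves the claim.

Finally, let $k\ge L$. The error in Lemma \ref{reduce} is $o(\nu_m)$, because $(\log L)^{2m/3}/m!\le\exp((\log L)^{2/3})$ and $\ell\asymp\sqrt L$. In case (ii) it is also $o(a_m)$, because $m\asymp H\asymp\log L$. Up to terms which vanish in probability after normalization, we thus have
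\[
D_{N,k}(0)=\sum_{m\in\M}(-1)^{m-1}\frac{k!\,\Lambda_m}{\pi mr_m}\,\Re J_m ,
\]
a sum of at most two independent terms.

In case (i), Lemma \ref{normal} applies to each term with the same $x$, since $m=k/L+O(1)$ and $\log\ell=\frac12\log L+O(1)$. By \eqref{ell} and Stirling's formula,
\[
\Big(\frac{k!\,\Lambda_m\nu_m}{\pi mr_m}\Big)^2\sim k!\,\frac{m!}{m^2}\,\frac{m^k}{n^m}\,A\Big(\frac{mL}{2k}\Big),
\]
and \eqref{Sigma} follows. In case (ii), Lemma \ref{stable} applies to each term, and
\[
\frac{k!\,\Lambda_ma_m}{mr_m}=\frac{k!}{m\sqrt k}\Big(\frac{em}k\Big)^{k/2}\Big(\frac{\log k}{2n}\Big)^{m/2}.
\]
The $\alpha$-th powers of these scales add up to $(1+o(1))\Theta_N^\alpha$, which completes the proof.
\end{proof}

\begin{remark}
Some ranges are not covered above. For $0<\beta<\beta_*$ we have not treated $\kappa=\kappa_*$ or $\kappa\ge\kappa_*+\beta^2/4$. At $\kappa_*+\beta^2/4$ the saddle point of \eqref{f} leaves the real axis. For $\beta=0$ we have not treated $k/(L\log L)\to\infty$, nor the case where $k\sim\frac12L\log L$ and $x=+\infty$ in Theorem \ref{B} (i). The moderate deviations of $D_{N,k}(0)$ for $k\ge L/2$ also remain open.
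\end{remark}

\begin{thebibliography}{99}
\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}, National Bureau of Standards, 1964.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \emph{Ann. Math. Statist.} 36 (1965), 299--303.
\bibitem{BBM} G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Limit theorems for sums of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005), 579--612.
\bibitem{BKL} A. Bovier, I. Kurkova and M. L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, \emph{Ann. Probab.} 30 (2002), 605--651.
\bibitem{BM} P. Breuer and P. Major, Central limit theorems for non-linear functionals of Gaussian fields, \emph{J. Multivariate Anal.} 13 (1983), 425--441.
\bibitem{CS} L. H. Y. Chen and Q.-M. Shao, Normal approximation under local dependence, \emph{Ann. Probab.} 32 (2004), 1985--2028.
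\bibitem{Der} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} 24 (1981), 2613--2626.
\bibitem{Der2} B. Derrida, The zeroes of the partition function of the random energy model, \emph{Physica A} 177 (1991), 31--37.
\bibitem{FMS} P. G. Ferreira, J. Magueijo and J. Silk, Cumulants as non-Gaussian qualifiers, arXiv:astro-ph/9704261 (1997).
\bibitem{Fis} R. A. Fisher, Moments and product moments of sampling distributions, \emph{Proc. London Math. Soc.} (2) 30 (1930), 199--238.
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KK} Z. Kabluchko and A. Klimovsky, Complex random energy model: zeros and fluctuations, \emph{Probab. Theory Related Fields} 158 (2014), 159--196.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131.
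\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.
\bibitem{MR} R. Meiners and A. Reichenbachs, On the accuracy of the normal approximation for the free energy in the Random Energy Model, \emph{Electron. Commun. Probab.} 18 (2013), no. 12, 1--11.
\bibitem{Pet} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.
\bibitem{ST} M. Sodin and B. Tsirelson, Random complex zeroes, I. Asymptotic normality, \emph{Israel J. Math.} 144 (2004), 125--149.
\bibitem{Tik} A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, \emph{Theory Probab. Appl.} 25 (1980), 790--809.
\end{thebibliography}

\end{document}
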